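\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,times}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\cip}{\overset{p}{\rightarrow}}

\title{Root Sampling in BA-POMDPs without Gamma Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree search in a Bayes-Adaptive POMDP can avoid updating counts by drawing one
model at the root of each simulation. Katt, Oliehoek and Amato proved that this
does not change the limiting distribution of simulated histories. Their proof
evaluates Dirichlet integrals in terms of Gamma functions, and the standard
shorter arguments quote consequences of that evaluation. In this paper, we give
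a self-contained proof in which the only integral evaluated is
$\int_0^x y^{\alpha-1}\,dy$. The probability of each possible next outcome is
its count times one common factor, and the factor cancels. Additionally, we
deduce that the whole search tree has the same distribution with and without
root sampling, after any number of simulations.
\end{abstract}

\section{Introduction}

An agent acting under partial observability often has to learn the dynamics of
its environment as it goes. The \emph{Bayes-Adaptive POMDP}
(BA-POMDP)~\cite{ross} turns this into a planning problem by placing Dirichlet
counts in the hidden state.

Katt, Oliehoek and Amato~\cite{katt} solve BA-POMDPs with an adaptation of the
tree search method POMCP~\cite{silver}. To avoid copying and updating the
counts, they draw a single model at the start of each simulation. Their main
result \cite[Theorem~3]{katt} is that this \emph{root sampling} produces the
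correct distribution over histories. The proof takes several pages. Shorter
ones can be obtained from work on Bayes-adaptive planning~\cite{guez} or on
reinforced random walks~\cite{sabot}, once the formula for the mean or the
moments of a Dirichlet distribution is granted.

Here we prove the theorem directly from the unnormalized Dirichlet density.
Instead of computing the probability of a history, we compare the ways in which
it can continue. If the current counts are $\alpha$, outcome $i$ comes next
with probability proportional to the left side of
\[
  \int_{\sum_j x_j=1} x_i\prod_j x_j^{\alpha_j-1}\,dx
  \;=\;\alpha_i\int_{\sum_j y_j<1}\prod_j y_j^{\alpha_j-1}\,dy ,
\]
where all variables are positive. To check the identity, integrate out $y_i$ on
the right. The integral on the right does not depend on $i$, so the outcomes
have probabilities proportional to their counts, as the BA-POMDP prescribes.
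The rest of the paper fixes notation and writes this argument out.

\section{Background}

We recall POMDPs in Section~\ref{ssec:pomdp} and their Bayes-adaptive version
in Section~\ref{ssec:bapomdp}, keeping close to the notation of~\cite{katt}.

\subsection{POMDPs}\label{ssec:pomdp}

Let $S$, $A$ and $Z$ be finite sets of states, actions and observations. When
action $a$ is taken in state $s$, the agent earns $R(s,a)$, and the next state
and observation are drawn from $D(s',z\mid s,a)$. We call the pair $i=(s',z)$
an \emph{outcome}, and the probability vector $D_{sa}=D(\cdot\mid s,a)$ a
\emph{row} of the model.

\subsection{BA-POMDPs}\label{ssec:bapomdp}

An augmented state $\langle s,\chi\rangle$ contains a real count
$\chi_{sa}^{i}\ge0$ for every row and outcome, with a positive total in every
row. The BA-POMDP draws outcome $i$ with probability
\begin{equation}\label{eq:ratio}
  D_\chi(i\mid s,a)=\frac{\chi_{sa}^{i}}{\sum_j\chi_{sa}^{j}}
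\end{equation}
and then adds one to $\chi_{sa}^{i}$. We take this ratio as the definition of
$D_\chi$ and do not assume that it is the mean of any distribution.

The counts also define a distribution $\Dir(\chi)$ over models. Its rows are
independent. In row $(s,a)$, the entries with count zero are zero, and the
others form a probability vector $x$ with density proportional to
$\prod_j x_j^{\chi_{sa}^{j}-1}$.

\section{Sample-based Planning in BA-POMDPs}

A simulation begins by drawing a root $H_0$ from the current belief $b_0$, a
discrete distribution such as a particle filter. The root specifies an
augmented state $\langle s_0,\chi_0\rangle$. After $d$ steps the simulation has
produced a \emph{full history}
\[
  H_d=(H_0,a_0,s_1,z_1,\dots,a_{d-1},s_d,z_d).
\]
We write $\chi(H_d)$ for $\chi_0$ plus the counts of these $d$ transitions.
Actions are drawn from a policy $\pi(a\mid H_d)$. This includes the policies
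of~\cite{katt}, which see only actions and observations. There are two ways of
drawing outcomes to compare.

\paragraph{Expected transitions}
The outcome of step $d$ is drawn from $D_{\chi(H_d)}(\cdot\mid s_d,a_d)$. This
simulates the BA-POMDP itself.

\paragraph{Root sampling of the model}
One model $\dot D\sim\Dir(\chi_0)$ is drawn at the root, and the outcome of
every step $d$ is drawn from $\dot D_{s_da_d}$. No counts are updated. The
technique goes back to Guez, Silver and Dayan~\cite{guez} in the fully
observable case.

\section{Theoretical Analysis}

We first define the two distributions that the theorem compares.

\begin{defn}\label{def:expected}
The \emph{expected transition rollout distribution} is given by
$P^\pi(H_0)=b_0(H_0)$ and
\begin{equation}\label{eq:recursion}
  P^\pi(H_d,a,i)=P^\pi(H_d)\,\pi(a\mid H_d)\,D_{\chi(H_d)}(i\mid s_d,a),
\end{equation}
where $(H_d,a,i)$ is $H_d$ extended by action $a$ and outcome $i$.
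\end{defn}

\begin{defn}\label{def:empirical}
Run $K$ independent root-sampled simulations with policy $\pi$, to prescribed
and possibly different depths. Let $H_d^{(1)},\dots,H_d^{(K_d)}$ be the
depth-$d$ histories of those that reach depth $d$. The \emph{empirical
root-sampling rollout distribution} is
\[
  \tilde P_K^\pi(H_d)=\frac1{K_d}\sum_{k=1}^{K_d}\mathbb I_{\{H_d^{(k)}=H_d\}}.
\]
\end{defn}

The main result is Theorem~3 of~\cite{katt}.

\begin{thm}\label{thm:main}
For every belief $b_0$, policy $\pi$ and full history $H_d$, a root-sampled
simulation run to depth $d$ produces $H_d$ with probability $P^\pi(H_d)$, and
\[
  \tilde P_K^\pi(H_d)\cip P^\pi(H_d)\qquad\text{as }K_d\to\infty .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

\paragraph{Remark}
The recursion~\eqref{eq:recursion}, here as in~\cite{katt}, has no term for
early termination. Random depths that are independent of the trajectories are
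covered by conditioning on them. Suppose instead that simulations stop at
terminal histories. Let $G$ be the set of depth-$d$ histories with no terminal
proper prefix, and assume $P^\pi(G)>0$. The first part of the theorem and the
law of large numbers give $K_d/K\cip P^\pi(G)$ and
$\tilde P_K^\pi(H_d)\cip P^\pi(H_d)/P^\pi(G)$ for $H_d\in G$. The limit is then
$P^\pi$ conditioned on reaching depth $d$, as it is for expected transitions.

\medskip
During a search the policy changes from one simulation to the next. Since the
first part of the theorem is exact, it applies to this case too.

\begin{cor}
After any number $K$ of simulations, the search tree of BA-POMCP
\cite[Algorithms 1 and 2]{katt}, with its visit counts and value estimates, has
the same distribution under root sampling as under expected transitions.
\end{cor}
\begin{proof}
Condition on the current tree. Its statistics change only after the next
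trajectory is complete, so the selection rule inside the tree and the rollout
rule outside it form a fixed policy. By Theorem~\ref{thm:main}, the next
trajectory has the same distribution under both methods. Where it stops and how
it updates the tree are the same functions of the tree and the trajectory in
both. The claim follows by induction on $K$.
\end{proof}

Finally, the proof also covers the factored model used in the experiments
of~\cite{katt}.

\begin{prop}
Theorem~\ref{thm:main} also holds if $s'$ and $z$ are drawn from independent
Dirichlet rows $T_{sa}$ and $O_{as'}$, and $D_\chi$ is the product of the two
count ratios.
\end{prop}
\begin{proof}
Treat the draws of $s'$ and $z$ as separate steps, the second with no choice of
action. Every step then draws from one row, determined by the history and the
action. This and the independence of the rows are all that
Appendix~\ref{app:proof} uses about the structure of the model.
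\end{proof}

\section{Comparison with Earlier Proofs}

The usual routes to Theorem~\ref{thm:main} pass through the evaluation
\begin{equation}\label{eq:gamma}
  \int_{\sum_j x_j=1}\prod_j x_j^{\alpha_j-1}\,dx
  =\frac{\prod_j\Gamma(\alpha_j)}{\Gamma(\sum_j\alpha_j)}
\end{equation}
and the rule $\Gamma(t+1)=t\,\Gamma(t)$. These are normally proved by a
nonlinear change of variables and by integration by parts, respectively. Our
proof needs neither of them, nor any other quoted fact about the Dirichlet
distribution.

\paragraph{Direct evaluation}
Katt et al.~\cite{katt}, revising a proof of Oliehoek and
Amato~\cite{oliehoek}, use~\eqref{eq:gamma} in every row to write the
probability of a history in closed form. They recover~\eqref{eq:recursion} by
simplifying a quotient of two such expressions. We keep their outer frame,
which is to verify the recursion and then average over simulations, and remove
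both calculations.

\paragraph{P\'olya urns}
Without actions, the exact part of the theorem is the known equivalence of
directed edge reinforced random walk and random walk in a Dirichlet
environment~\cite{enriquez}. Sabot and Tournier \cite[Lemmas 1 and 2]{sabot}
give a short proof. They write the probability of a sequence of urn draws with
rising factorials, convert these to Gamma functions, recognize a Dirichlet
moment by~\eqref{eq:gamma}, and attach one urn to each vertex. Our proof needs
no formula for either process's path probabilities and no reduction to separate
urns.

\paragraph{Posterior updates}
Guez et al.\ \cite[Lemma~1]{guez} show that root sampling agrees with Bayesian
updating, by an induction that follows both the history and the distribution of
the model at each node. Their lemma allows any prior. Reaching the
ratio~\eqref{eq:ratio} from it requires conjugacy and the Dirichlet mean. The
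shortest form of this route that we know applies the textbook identity
\[
  x_i\,\Dir(x\mid\alpha)=\frac{\alpha_i}{\sum_j\alpha_j}\,\Dir(x\mid\alpha+e_i)
\]
once per transition, where $e_i$ is the $i$th unit vector. That identity
already contains the substance of the theorem, and its standard proof is again
by~\eqref{eq:gamma}. We borrow from conjugacy the familiar step of adding
exponents, but never normalize a posterior or carry one along the history.

\paragraph{The lemma}
The statement of Lemma~\ref{lem:simplex} is classical. It is equivalent to the
formula for the Dirichlet mean, and for two outcomes it is the recurrence
$qB(p+1,q)=pB(p,q+1)$ of Euler's Beta function. The integral over the solid
simplex in its proof is Dirichlet's \cite[\S12.5]{ww}. Our contribution is to
leave this integral unevaluated and use it as the factor shared by all
continuations of a history. We are not aware of an earlier proof of the theorem
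along these lines, although so elementary a derivation of the lemma may well be
folklore.

\section{Conclusion}

We proved the correctness of root sampling in BA-POMDPs for arbitrary beliefs,
policies and real counts. At depth one the theorem is the formula for the
Dirichlet mean, so every self-contained proof has to establish at least that
formula. One integration of a power does so, and the same integration settles
every depth.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection*{Notation}
\begin{itemize}
\item $\tilde P^\pi(H_d)$ is the probability that one root-sampled simulation,
  run to depth $d$, produces $H_d$.
\item For a finite nonempty set $J$ and $\alpha\in(0,\infty)^J$, put
  $w_\alpha(x)=\prod_{j\in J}x_j^{\alpha_j-1}$.
\item $\Delta=\{x\in(0,\infty)^J:\sum_jx_j=1\}$. As usual, $dx$ on $\Delta$ is
  Lebesgue measure in all coordinates but one, or the unit mass if $|J|=1$. It
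  does not matter which coordinate is left out, because exchanging two is a
  substitution $t\mapsto\mathrm{const}-t$ with the rest held fixed.
\end{itemize}
All integrands are nonnegative, so integrals may be taken in any order.

\subsection*{Proof of Main Theorem}

We use one lemma, which is proved afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\tilde P^\pi(H_0)=b_0(H_0)$, the equality $\tilde P^\pi=P^\pi$ follows
once $\tilde P^\pi$ satisfies the recursion~\eqref{eq:recursion}. Fix a history
$H$ ending in state $s$, and an action $a$. Let $J$ be the set of outcomes with
a positive initial count in row $(s,a)$. We may assume $\tilde P^\pi(H)>0$ and
$i\in J$, as otherwise both sides of the recursion vanish. Write
$x=\dot D_{sa}$ and $\alpha=\chi_{sa}(H)$, both indexed by $J$.

Given the root and $\dot D$, the probability of $(H,a)$ is a product of policy
probabilities and one entry of $\dot D$ for each transition in $H$. Each
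transition from $(s,a)$ to $j$ contributes one factor $x_j$ and adds one to the
count of $j$. These factors, multiplied by the density of $x$, therefore give a
constant multiple of $w_\alpha(x)$. The remaining factors are independent of
$x$ and average to a constant. Appending outcome $i$ contributes one more
factor $x_i$. Hence, by Lemma~\ref{lem:simplex},
\[
  \tilde P^\pi(H,a,i)=c\int_\Delta x_i\,w_\alpha(x)\,dx=cI\,\alpha_i ,
\]
where $c$ and $I$ do not depend on $i$. Summing over $i$ gives
$\tilde P^\pi(H)\,\pi(a\mid H)=cI\sum_j\alpha_j$, and so
\[
  \tilde P^\pi(H,a,i)
  =\tilde P^\pi(H)\,\pi(a\mid H)\,\frac{\alpha_i}{\sum_j\alpha_j}.
\]
This is~\eqref{eq:recursion}. Thus $\tilde P_K^\pi(H_d)$ is an average of $K_d$
independent indicators with mean $P^\pi(H_d)$. Its variance is at most
$1/(4K_d)$, so it converges to that mean in probability.
\end{proof}

\begin{lem}\label{lem:simplex}
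For every $\alpha\in(0,\infty)^J$ there is a finite number $I$ such that
$\int_\Delta x_i\,w_\alpha(x)\,dx=\alpha_iI$ for all $i\in J$.
\end{lem}
\begin{proof}
Let $I$ be the integral of $w_\alpha$ over the solid simplex
$\{y\in(0,\infty)^J:\sum_jy_j<1\}$. It is at most $\prod_j1/\alpha_j$, the
integral over the unit cube. If we fix $y_j=x_j$ for all $j\ne i$, then $y_i$
runs from $0$ to $x_i=1-\sum_{j\ne i}x_j$. Therefore
\[
  I=\int_\Delta\Bigl(\int_0^{x_i}y_i^{\alpha_i-1}\,dy_i\Bigr)
      \prod_{j\ne i}x_j^{\alpha_j-1}\,dx
   =\frac1{\alpha_i}\int_\Delta x_i\,w_\alpha(x)\,dx. \qedhere
\]
\end{proof}

\end{document}
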